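# HOW LARGE MUST A SINK QUERY BE? ENTROPY–DISTANCE DUALITY FOR COUPLED ERRORS AND HETEROGENEOUS CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A token is a robust attention sink at a query if it keeps a prescribed share of attention under every admissible key error. A recent entropy–distance theorem gives the least query norm at which this happens, provided the errors of different tokens are uncoupled. Its phase laws further require ball-shaped errors and one common key set for all added tokens. We remove these restrictions. First, we give an exact formula for every compact joint uncertainty set. In dimension $d$ it mixes at most $d$ error scenarios, and $d$ can be necessary. Second, we determine the cost of context growth for arbitrary key configurations, up to an optimal $\log\log N$ shift in the log-odds, where $N$ is the number of competitors. Third, we characterize when the inverse-gap law holds at the perturbation boundary. It can fail: for a fixed nominal configuration, the possible divergence exponents are exactly the numbers in $[1,d]$. Finally, we give a deterministic entropy–distance formula for independent random keys in growing dimension, which is asymptotically exact for isotropic log-concave laws away from the boundary. For Gaussian keys it yields an explicit diagram with three phases.

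## 1 INTRODUCTION

Language models often place much of their attention on a few positions, called attention sinks (Xiao et al., 2024). At inference time, cached keys are quantized and new tokens enter the softmax denominator. Either change can destroy a sink.

Anonymous (2026) gave a convex-geometric account of this problem. Suppose that the sink key ranges over a compact convex set $A$ and that the competing keys range, without coupling, over compact convex sets $B_1,\dots,B_N$. Their Theorem 4.1 and Corollary 4.3 show that, at unit temperature, the least query norm guaranteeing attention $1-\varepsilon$ is

$$R_{\rm crit}=\max_{\pi\in\Delta_N}\frac{H(\pi)+L}{\operatorname{dist}(A,\sum_i\pi_iB_i)},\qquad L:=\log\frac{1-\varepsilon}{\varepsilon}.\tag{1}$$

Their Theorem 5.1 treats errors in balls of radius $\rho$ and $m$ added tokens with a common key set. It shows that $R_{\rm crit}$ grows like $\log m$ and diverges like the inverse distance from $\rho$ to a critical radius.

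That paper leaves **coupled perturbations** and **heterogeneous context growth** open. Both arise naturally: quantization parameters are shared across tokens, and new tokens bring new keys in a space of large dimension. We therefore ask:

*What replaces the entropy–distance theorem when errors are coupled and contexts are heterogeneous, and which of its phase laws survive?*

We obtain four results.

- **Duality for every joint uncertainty set.** Formula (1) extends to all compact sets once entropy is replaced by conditional entropy over several scenarios. The optimal number of scenarios is $d$ (Section 3).
- **A context law for arbitrary configurations.** The convex hulls of $k$-token averages determine $R_{\rm crit}$ up to a sharp shift in $L$. They give the exact coefficient of $\log m$ under coupled errors (Section 4).
- **The boundary law and its exponents.** We compute the inverse-gap coefficient for every symmetric convex error set. It can be infinite, and one shared scalar error can produce divergence of order $d$ (Section 5).
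- **A phase diagram in growing dimension.** We bound $R_{\rm crit}$ on both sides by one deterministic formula for independent, non-identically distributed keys. The bounds match for isotropic log-concave keys (Section 6).

## 2 Problem Formulation

This section fixes the general model and three specializations. Appendix A collects the convex-analytic tools, and Appendix G discusses earlier work.

Keys lie in a real normed space $V$ of dimension $d$, with closed unit ball $\mathbb B$. Queries lie in the dual space $V^*$. We set the temperature to one, since every query norm below is proportional to it. We write $\Delta_N$ for the probability simplex, $H$ for Shannon entropy, and $h_K$ for the support function of $K$. A positive number divided by zero is $+\infty$.

**Assumption 2.1 (Joint key uncertainty).** A *scenario* is a tuple $x=(x_1,\dots,x_N)$, where $x_i$ is the sink key minus the key of competitor $i$. The set $\mathcal X\subset V^N$ of admissible scenarios is nonempty and compact.

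**Definition 2.2 (Critical query norm).** For $L>0$, let

$$F(q):=\max_{x\in\mathcal X}\log\sum_{i=1}^Ne^{-\langle q,x_i\rangle},\qquad R_{\rm crit}:=\inf\{\|q\|_*:F(q)\le-L\}.$$

The worst-case sink attention is $1/(1+e^{F(q)})$. Thus $F(q)\le -L$ says that it is at least $1-\varepsilon$.

**Definition 2.3 (Multiplicity hulls).** For $k\in[N]$, let

$$K_k(\mathcal X):=\operatorname{conv}\Big\{\frac1k\sum_{i\in S}x_i:\ x\in\mathcal X,\ S\subset[N],\ |S|=k\Big\}.$$

We abbreviate this to $K_k$ and put $\gamma:=\operatorname{dist}(0,K_1)$. An average of $k+1$ points is the mean of its $k$-point subaverages, so $K_1\supset K_2\supset\cdots\supset K_N$.

**Assumption 2.4 (Coupled token stream).** The set $\mathcal X^\infty\subset(M\mathbb B)^{\mathbb N}$ is nonempty, closed in the product topology, and invariant under transpositions of indices larger than $n$. After $m$ tokens are added, $\mathcal X$ is its projection onto the first $n+m$ coordinates.

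**Assumption 2.5 (Scaled joint errors).** We have $\mathcal X=\mathcal X_0+\rho\,\mathcal E$ with $\rho\ge0$. The sets $\mathcal X_0,\mathcal E\subset V^N$ are nonempty and compact, and $\mathcal E=-\mathcal E$ is convex. We write $E_i$ for the projection of $\mathcal E$ onto coordinate $i$.

**Assumption 2.6 (Independent heterogeneous context).** The space $V=\mathbb R^d$ is Euclidean, $N\ge2$, and the nominal competitor keys $b_1,\dots,b_N$ are independent random vectors. The scenario set is

$$\mathcal X=\{(a_i-b_i)_{i\le N}:a\in\mathcal A\},$$

where $\mathcal A\subset V^N$ is deterministic, nonempty, compact and permutation invariant. Here $a_i$ is the perturbed sink key minus the error of competitor $i$. The numbers $\sigma>0$ and $\eta\in(0,1/6)$ satisfy

$$\mathbb E(|\langle u,b_i\rangle|-\sigma)_+\le\frac{\eta\sigma}N,\qquad \frac1N\sum_j\mathbb E\|b_j\|^2\le N\sigma^2,\qquad\|a_i\|\le\sigma\tag{2}$$

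for all unit vectors $u$, all $i$, and all $a\in\mathcal A$.

*Remark 2.7.* Suppose that $d\le N$ and $\mathbb E\exp(|\langle u,b_i\rangle|/\sigma_0)\le2$ for all unit $u$ and all $i$. Then the first two conditions in (2) hold for every $\sigma\ge\sigma_0\log(2N/\eta)$. The laws may be anisotropic, clustered, or rotated according to position.

## 3 Conditional Entropy–Distance Duality

We first compute $R_{\rm crit}$ under Assumption 2.1 alone. A *scenario mixture* $\mu$ consists of finitely many scenarios $x^1,\dots,x^r\in\mathcal X$, weights $\lambda\in\Delta_r$, and token distributions $\pi^1,\dots,\pi^r\in\Delta_N$. Put

$$H(\mu):=\sum_j\lambda_jH(\pi^j),\qquad y(\mu):=\sum_j\lambda_j\sum_i\pi^j_ix^j_i.$$

Thus $H(\mu)$ is the conditional entropy of the token given the scenario.

**Theorem 3.1 (Duality under joint uncertainty).** *Under Assumption 2.1, the following hold.*

*(i) Exact formula. For every $R\ge0$,*

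$$\min_{\|q\|_*\le R}F(q)=\max_\mu\{H(\mu)-R\|y(\mu)\|\},\qquad R_{\rm crit}=\max_\mu\frac{H(\mu)+L}{\|y(\mu)\|}.\tag{3}$$

*In particular, $L/\gamma\le R_{\rm crit}\le(L+\log N)/\gamma$.*

*(ii) Number of scenarios. If $R_{\rm crit}<\infty$, the second maximum is attained with at most $d$ scenarios. For every $d\ge2$ there is a convex $\mathcal X$ with $R_{\rm crit}<\infty$ for which $d-1$ scenarios do not suffice.*

*(iii) Failure of one scenario. There is a convex $\mathcal X$ with $R_{\rm crit}=\infty$ for which the maximum over one-scenario mixtures is finite.*

*Remark 3.2.* For a product of convex key sets, put $\bar\pi=\sum_j\lambda_j\pi^j$. Then $H(\mu)\le H(\bar\pi)$ and $y(\mu)\in A-\sum_i\bar\pi_iB_i$. One scenario therefore suffices, and (3) reduces to (1). Under coupling, part (iii) shows that the one-scenario formula can even misjudge whether a robust query exists. Appendix B contains the proof.

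## 4 Context Growth and Multiplicity Hulls

We next replace the optimization over scenarios by one over the number of competing tokens. Define

$$\widehat R(L):=\max_{w\in\Delta_N}\frac{L+\sum_kw_k\log k}{\operatorname{dist}(0,\sum_kw_kK_k)},\qquad\Lambda_N:=\log\sum_{k=1}^N\frac1k\le\log(1+\log N).$$

Under Assumption 2.4, the hull $K_k$ does not depend on $m$ once $m\ge k$. In that setting $K_k$ denotes this stable value, and $K_\infty:=\bigcap_kK_k$.

**Theorem 4.1 (Context law).**

*(i) Arbitrary configurations. Under Assumption 2.1,*

$$\widehat R(L)\le R_{\rm crit}\le\widehat R(L+\Lambda_N)\le\widehat R(L)+\Lambda_N/\gamma,\tag{4}$$

*where all terms are infinite if $\gamma=0$.*

*(ii) Sharpness. For every $N$ and $L$ there is an instance with $\widehat R(L')<R_{\rm crit}$ whenever $0<L'\le L+\Lambda_N-1$.*

*(iii) Coupled streams. Under Assumption 2.4, if $0\notin K_1$, then*

$$\lim_{m\to\infty}\frac{R_{\rm crit}}{\log m}=\max_{0\le\alpha\le1}\frac{\alpha}{\operatorname{dist}(0,(1-\alpha)K_1+\alpha K_\infty)}.\tag{5}$$

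*Remark 4.2.* Feasibility depends on $K_1$, which records what one competitor can do. The cost of a long context also depends on $K_\infty$, which records what many can do at once. In the model of Anonymous (2026), with nominal sink key $k_s$ and added-key set $C$, we have $K_\infty=k_s-C+2\rho\mathbb B$, and (5) is their Eq. (14). If the competitors instead share a total squared-error budget $\rho^2$, then $K_1$ is unchanged while $K_\infty$ shrinks to $k_s-C+\rho\mathbb B$. Appendix C contains the proof.

## 5 The Perturbation Boundary

We now let the error radius approach its critical value. Under Assumption 2.5, put $K(\rho):=K_1(\mathcal X_0+\rho\mathcal E)$. Suppose that $0\notin K(0)$ and that

$$\rho_*:=\inf\{\rho:0\in K(\rho)\}<\infty.$$

The sets $K(\rho)$ increase continuously with $\rho$. Hence $\rho_*>0$, and by Theorem 3.1 the norm $R_{\rm crit}$ is finite exactly when $\rho<\rho_*$. Write $\delta:=1-\rho/\rho_*$ and

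$$\Gamma:=\operatorname{conv}\Big\{\Big(\sum_i\pi_ix_i,\ \sum_i\pi_i\zeta_i,\ H(\pi)\Big):x\in\mathcal X_0,\ \zeta\in\mathcal E,\ \pi\in\Delta_N\Big\}.$$

Call $(y,v,s)\in\Gamma$ *critical* if $y+\rho_*v=0$. Let $\mathcal C$ be the cone of queries that are nonnegative on $K(\rho_*)$, and put

$$|y|_{\mathcal C}:=\max\{\langle q,y\rangle:q\in\mathcal C,\ \|q\|_*\le1\}.\tag{6}$$

**Theorem 5.1 (Boundary law).** *As $\rho\uparrow\rho_*$, the following hold.*

*(i) Exact coefficient. We have*

$$\delta R_{\rm crit}\longrightarrow c_*:=\max_{(y,v,s)\ \mathrm{critical}}\frac{s+L}{|y|_{\mathcal C}}\in(0,\infty].\tag{7}$$

*Thus $R_{\rm crit}=\Theta(\delta^{-1})$ if and only if $c_*<\infty$. This is the case whenever every $E_i$ has nonempty interior.*

*(ii) Largest exponent. If $\mathcal X_0$ is a point, or more generally a polytope, then $R_{\rm crit}=O(\delta^{-d})$.*

*(iii) All exponents occur. For every real $\beta\in[1,d]$ there is an instance in which $\mathcal X_0$ is a point and $R_{\rm crit}=\Theta(\delta^{-\beta})$. For $\beta=d$, the set $\mathcal E$ can be a line segment.*

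*The implied constants depend on the instance and on $L$.*

*Remark 5.2.* For the ball model of Anonymous (2026), $\rho_*=\gamma_0/2$ with $\gamma_0=\operatorname{dist}(0,K(0))$. Every critical $y$ then has $|y|_{\mathcal C}=\|y\|=\gamma_0$, and (7) is their Eq. (15). A segment $\mathcal E$ describes errors driven by one shared scalar. Part (iii) shows that even this coupling can change the exponent from $1$ to $d$. Without the polytope hypothesis, no fixed exponent bounds the divergence, even for $d=2$. Appendix D proves the theorem and this last claim.

## 6 Quantization–Context–Dimension Phase Diagram

Finally, we let the dimension grow with the context. Under Assumption 2.6, put $A_k:=K_k(\mathcal A)$ and let $\nu$ be the sum of the laws of $b_1,\dots,b_N$. For $t>0$, define

$$Z_k(t):=\Big\{\int\varphi(y)\,y\,d\nu:\ \int\varphi\,d\nu=1,\quad0\le\varphi(y)\le\frac1{t\max(k,\|y\|^2/\sigma^2)}\Big\}.\tag{8}$$

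These sets are convex, decrease in $k$ and $t$, and are compact by weak-$*$ compactness in $L^\infty(\nu)$. They resemble population versions of the multiplicity hulls, with an extra cap on the weight of long keys. The cap reflects the fact that a small change of query can suppress a few long keys. Define

$$\overline R(t,\xi,L):=\max_{w}\frac{L+\sum_kw_k\log k}{\big(\operatorname{dist}(\sum_kw_kA_k,\sum_kw_kZ_k(t))+\xi\big)_+}.$$

Here $w$ is a probability vector on $\{k\in[N]:Z_k(t)\neq\varnothing\}$, and an empty maximum is zero.

**Theorem 6.1 (Entropy–distance formula for heterogeneous contexts).** *Under Assumption 2.6, let $T:=225\,\eta^{-4}\log_2N$. With probability at least $1-6\eta$,*

$$\overline R(T,\ \eta\sigma,\ L)\ \le\ R_{\rm crit}\ \le\ (1+12\eta)\,\overline R(1/T,\ -44\eta\sigma,\ L+\Lambda_N).\tag{9}$$

*Remark 6.2.* Both bounds are deterministic, and their constants do not involve $d$. Take $\eta$ to be a negative power of $\log N$. The two sides then differ by a polylogarithmic factor in the cap (8), by $O(\eta\sigma)$ in the distance, and by $O(\log\log N)$ in the log-odds. Appendix E contains the proof.

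For a random vector $b$ and $0<p\le1$, the zonoid trimmed region of Koshevoy & Mosler (1997) is

$$W(p):=\{\mathbb E[f(b)\,b]:0\le f\le1/p,\ \mathbb Ef(b)=1\}.$$

**Corollary 6.3 (Log-concave keys).** *Fix $L,c>0$ and let $N\to\infty$. For each $N$, let the $b_i$ be independent copies of a log-concave vector $b\in\mathbb R^d$ with mean zero and identity covariance, where $d\le N^{1-c}$. Let $\mathcal A$ be deterministic, nonempty, compact and permutation invariant, and suppose that $M:=\max_{a\in\mathcal A,\,i}\|a_i\|$ satisfies $1\le M\le N^{o(1)}$. Put $W_k:=W(\max(k,d)/N)$. If $\operatorname{dist}(A_1,W_1)\ge cM$, then $R_{\rm crit}/R^\circ\to1$ in probability, where*

$$R^\circ:=\max_{w\in\Delta_N}\frac{L+\sum_kw_k\log k}{\operatorname{dist}(\sum_kw_kA_k,\sum_kw_kW_k)}.\tag{10}$$

**Corollary 6.4 (Gaussian phase diagram).** *Fix $L,g,r>0$ and $\omega\in[0,1]$, and put $\ell:=\sqrt{2\log N}$. Let the $b_i$ be independent standard Gaussian vectors, with $\log d/\log N\to\theta\in[0,1)$. Let the nominal sink key be deterministic with norm $g\ell$. Allow errors of norm at most $r\ell$ in the sink key and in any $\lceil N^\omega\rceil$ competitor keys. Put $G:=g-2r$.*

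*If $G<\sqrt{1-\theta}$, then $R_{\rm crit}=\infty$ with probability tending to one. If $G>\sqrt{1-\theta}$, then in probability*

$$\frac{R_{\rm crit}}{\ell/2}\longrightarrow\max_{0\le s\le1}\frac{s}{g-r-r\mathbf 1\{s\le\omega\}-\sqrt{1-\max(s,\theta)}}.\tag{11}$$

*For product errors, that is $\omega=1$, this limit equals*

$$\begin{cases}\dfrac{\theta}{G-\sqrt{1-\theta}},&G\le\dfrac{2-\theta}{2\sqrt{1-\theta}},\\[3mm]2\big(G-\sqrt{G^2-1}\big),&\text{otherwise}.\end{cases}\tag{12}$$

*Remark 6.5.* The second branch of (12) agrees with the high-temperature calculation for a fixed query direction in the random energy model (Derrida, 1981). The first branch exists only when $\theta>0$. There the hardest mixture has entropy about $\log d$, and

$$R_{\rm crit}\sim\frac{\log d}{G\ell-\sqrt{2\log(N/d)}}.$$

Increasing $N$ therefore closes the gap, which cannot happen in the model of Anonymous (2026). The coupling exponent $\omega$ affects the required norm but leaves the feasibility boundary in place. Both corollaries are proved in Appendix F.

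## 7 Conclusion and Discussion

### 7.1 Conclusion

Entropy–distance duality holds for every compact joint uncertainty set, in a conditional form with at most $d$ scenarios. The logarithmic context law survives coupling, with a coefficient determined by $K_1$ and $K_\infty$. The inverse-gap law survives exactly when $c_*<\infty$. For independent high-dimensional keys, a population formula gives the required norm and exhibits a phase governed by $\log d$.

### 7.2 Discussion

**Implications for audits.** The margin $\gamma$ depends only on the projections of $\mathcal X$ onto single tokens. These projections therefore decide feasibility, and they determine $R_{\rm crit}$ within a factor $1+(\log N)/L$. Sharper estimates require the hulls $K_k$ with $k>1$.

**Limitations and future work.** As in the original model, we study one head and allow every query in $V^*$. We claim no efficient algorithm for evaluating (3). Section 6 needs a Euclidean norm, independent nominal keys and permutation-invariant errors. The two sides of (9) need not match for every law, and their constants are not optimized. Dependent nominal keys and the critical window in Corollary 6.4 are not covered.

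## A Convex-Geometric Preliminaries

We use the Gibbs identity

$$\log\sum_ie^{t_i}=\max_{\pi\in\Delta_N}\Big\{H(\pi)+\sum_i\pi_it_i\Big\},$$

and the minimax theorem for bi-affine functions on compact convex sets. We also use the conic Carathéodory theorem: a nonnegative combination of vectors in dimension $d$ is a nonnegative combination of at most $d$ of them. In examples, $e_1,\dots,e_d$ is the standard basis of Euclidean $\mathbb R^d$.

**Lemma A.1.** *Let $\mathcal G\subset V\times[0,\infty)$ be nonempty, compact and convex. Let $\mathcal C\subset V^*$ be a closed convex cone, and define $|\cdot|_{\mathcal C}$ by (6). For $R\ge0$ and $L>0$,*

$$\min_{q\in\mathcal C,\ \|q\|_*\le R}\ \max_{(y,s)\in\mathcal G}\{s-\langle q,y\rangle\}=\max_{(y,s)\in\mathcal G}\{s-R|y|_{\mathcal C}\},$$

$$\min\{\|q\|_*:q\in\mathcal C,\ \langle q,y\rangle\ge s+L\text{ on }\mathcal G\}=\max_{(y,s)\in\mathcal G}\frac{s+L}{|y|_{\mathcal C}},$$

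*where $\min\varnothing=\infty$. For $\mathcal C=V^*$, we have $|y|_{\mathcal C}=\|y\|$.*

*Proof.* The first identity is the minimax theorem. Its right side is at most $-L$ exactly when $R|y|_{\mathcal C}\ge s+L$ throughout $\mathcal G$. This gives the second identity. The last maximum is attained either at a zero of the denominator or by continuity and compactness. □

## B Proof of Theorem 3.1

**Step 1: The formula.** The set $\mathcal G$ of pairs $(y(\mu),H(\mu))$ is the convex hull of the compact set

$$\Big\{\Big(\sum_i\pi_ix_i,\ H(\pi)\Big):x\in\mathcal X,\ \pi\in\Delta_N\Big\}.$$

It is therefore compact and convex. The Gibbs identity gives $F(q)=\max_{\mathcal G}\{s-\langle q,y\rangle\}$, so Lemma A.1 gives (3). The projection of $\mathcal G$ onto $V$ is $K_1$, and $0\le s\le\log N$ on $\mathcal G$. The bounds in terms of $\gamma$ follow.

**Step 2: Reduction to $d$ scenarios.** Let $R=R_{\rm crit}<\infty$, and take $q$ with $\|q\|_*=R$ and $F(q)\le-L$. Take an optimal mixture with all $\lambda_j>0$. Write $y_j=\sum_i\pi_i^jx_i^j$, $s_j=H(\pi^j)$ and $y=\sum_j\lambda_jy_j\neq0$. Then $\langle q,y_j\rangle\ge s_j+L$ for each $j$, whereas

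$$\sum_j\lambda_j(s_j+L)=R\|y\|\ge\langle q,y\rangle.$$

All these inequalities must therefore be equalities. Write $y=\sum_jc_jy_j$ with $c_j\ge0$ and at most $d$ nonzero coefficients. Then

$$\sum_jc_j(s_j+L)=\langle q,y\rangle=R\|y\|.$$

Normalizing the $c_j$ to sum to one gives an optimal mixture with at most $d$ scenarios.

**Step 3: Necessity of $d$ scenarios.** Let $N=d$ and $M>1$. For $\vartheta\in\Delta_d$, put $x_i=t_ie_i$ with $t_i=M-(M-1)\vartheta_i\ge1$. These scenarios form a convex set with $\gamma>0$. Taking $\vartheta_i=1$ shows that every robust query has $q_i\ge L$. Hence $R_{\rm crit}\ge L\sqrt d$.

Consider any $d-1$ scenarios. Each has at most one index with $\vartheta_i>1/2$, and all its other indices have $t_i\ge M/2$. Some index $i_0$ thus has $\vartheta_{i_0}\le1/2$ in all these scenarios. Put $q_{i_0}=\xi$ and $q_i=L+\xi$ for $i\ne i_0$. In each chosen scenario,

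$$\sum_ie^{-\langle q,x_i\rangle}\le e^{-L-\xi}+d\,e^{-\xi M/2}.$$

Choose $\xi>0$ so that $\|q\|<L\sqrt d$, and then $M$ so that the right side is at most $e^{-L}$. Neither choice depends on the scenarios. By Step 1, every mixture of $d-1$ scenarios has ratio below $L\sqrt d$.

**Step 4: Failure of one scenario.** In $\mathbb R^2$, take $x_1=(1,1-t)$ and $x_2=(-1,t)$ for $t\in[0,1]$. Then $K_1$ contains $(\pm1,0)$, so $R_{\rm crit}=\infty$. The first coordinate of $\pi_1x_1+\pi_2x_2$ vanishes only for $\pi=(1/2,1/2)$, and the second coordinate is then $1/2$. By compactness, one-scenario barycenters are bounded away from zero. □

## C Proof of Theorem 4.1

**Step 1: The comparison.** Put $\widehat F(q):=\max_k\{\log k+h_{K_k}(-q)\}$. Lemma A.1, applied to $\operatorname{conv}\bigcup_k(K_k\times\{\log k\})$, shows that

$$\widehat R(L)=\min\{\|q\|_*:\widehat F(q)\le-L\}.$$

Fix a scenario and order its scores $-\langle q,x_i\rangle$ as $t_1\ge\dots\ge t_N$. Jensen's inequality gives

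$$\sum_ie^{t_i}\ge k\exp\Big(\frac{t_1+\dots+t_k}k\Big).$$

Maximizing over scenarios and $k$ yields $F\ge\widehat F$. Conversely, $t_k\le h_{K_k}(-q)\le\widehat F(q)-\log k$. Summing the exponentials yields $F\le\widehat F+\Lambda_N$. This proves the first two inequalities in (4). The third holds because every denominator is at least $\gamma$.

**Step 2: Sharpness.** In $V=\mathbb R$, take the single scenario $x_i=L+\Lambda_N+\log i$. The function $F$ is strictly decreasing and $F(1)=-L$, so $R_{\rm crit}=1$. Since $\log k!>k\log k-k$,

$$\min K_k>L+\Lambda_N-1+\log k\ge L'+\log k$$

for every $k$. Hence $\widehat R(L')<1$.

**Step 3: Streams.** By (4), it suffices to treat $\widehat R(L)$. Write $K_k^{(m)}\subset K_k$ for the hull after $m$ additions. Let $D(\alpha)\ge\gamma$ be the denominator in (5).

Fix $\xi\in(0,\gamma)$. The compact sets $K_k$ decrease to $K_\infty$, so $K_{k_0}\subset K_\infty+\xi\mathbb B$ for some $k_0$. Given $w$, put $\alpha=\sum_{k\ge k_0}w_k$. The ratio at $w$ is at most

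$$\frac{L+\log k_0+\alpha\log(n+m)}{D(\alpha)-\xi}.$$

Letting $m\to\infty$ and then $\xi\to0$ proves the upper bound in (5).

For the lower bound, consider an average of $k\ge n+m$ coordinates of a stream. Deleting the indices in $[n]$ changes it by at most $2Mn/k$. The remaining average is a convex combination of averages of $m$ added tokens. By symmetry, it lies in $K_m^{(m)}$. Thus $K_k\subset K_m^{(m)}+(2Mn/k)\mathbb B$, and letting $k\to\infty$ gives $K_\infty\subset K_m^{(m)}$. For $m\ge2$, the choice $w_1=1-\alpha$, $w_m=\alpha$ now gives $\widehat R(L)\ge\alpha\log m/D(\alpha)$. □

## D Proof of Theorem 5.1

**Step 1: The lower limit.** For $(y,v,s)\in\Gamma$, write $z=y+\rho_*v$. As the triple ranges over $\Gamma$, the point $z$ ranges over $K(\rho_*)$. By the Gibbs identity, $q$ is robust at radius $\rho$ exactly when

$$\langle q,\delta y+(1-\delta)z\rangle\ge s+L\quad\text{on }\Gamma.\tag{13}$$

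The critical triples form a nonempty compact convex set. Lemma A.1 therefore gives

$$c_*=\min\{\|u\|_*:u\in\mathcal C,\ \langle u,y\rangle\ge s+L\text{ for all critical triples}\}.\tag{14}$$

Suppose that $\delta R_{\rm crit}$ has a finite limit along a sequence $\delta\to0$. Along a subsequence, minimum-norm robust queries satisfy $\delta q\to u$. Multiplying (13) by $\delta$ and passing to the limit gives $u\in\mathcal C$. Applying (13) with $z=0$ gives the remaining constraints in (14). Hence $\liminf\delta R_{\rm crit}\ge c_*$.

**Step 2: The upper limit.** Suppose that $c_*<\infty$. Fix $\xi>0$, and let $u$ be $1+\xi$ times a minimizer in (14). The affine function $\psi:=\langle u,y\rangle-s-L$ is positive on critical triples. Thus $\|z\|$ is bounded away from zero on the compact set $\Gamma\cap\{\psi\le0\}$. For large $C$, it follows that $\psi+C\|z\|>0$ on $\Gamma$.

Since $C\|z\|=\max_{\|p\|_*\le C}\langle p,z\rangle$, the minimax theorem provides $p\in V^*$ and $\kappa>0$ with $\psi+\langle p,z\rangle\ge\kappa$ on $\Gamma$. Put $q=u/\delta+p$. Using $\langle u,z\rangle\ge0$, we obtain, uniformly on $\Gamma$,

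$$\langle q,\delta y+(1-\delta)z\rangle\ge\langle u,y\rangle+\langle p,z\rangle+\delta\langle p,y-z\rangle\ge s+L+\kappa-O(\delta).$$

So $q$ is robust for small $\delta$, and $\limsup\delta R_{\rm crit}\le(1+\xi)c_*$. This proves (7).

For each $\rho<\rho_*$, separation gives a unit functional that is positive on $K(\rho)$. A limit point $u$ as $\rho\uparrow\rho_*$ is a unit element of $\mathcal C$. It satisfies $\langle u,x_i\rangle\ge\rho_*h_{E_i}(u)$ for all $x\in\mathcal X_0$. If every $E_i$ has nonempty interior, then $|y|_{\mathcal C}\ge\rho_*\min_ih_{E_i}(u)>0$ on $\Gamma$. Hence $c_*<\infty$.

**Step 3: The exponent is at most $d$.** Let $j$ range over the pairs consisting of a vertex $x$ of $\mathcal X_0$ and a token $i$. Put $c_j=x_i$, which is nonzero, and $D_j=E_i$. Define

$$f_j(q):=\langle q,c_j\rangle-\rho\,h_{D_j}(q).$$

Each $f_j$ is positively homogeneous and superadditive, and $\min_jf_j(q)$ is the minimum of $q$ on $K(\rho)$. For a set $I$ of pairs, let $V_I$ be the span of the $c_j$ and $D_j$ with $j\in I$.

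We claim that if $\dim V_I\le r$, then for each $\rho<\rho_*$ there is $q$ with $\|q\|_*=O(\delta^{-r})$ and $f_j(q)\ge1$ for all $j\in I$. We argue by induction on $r$. If $I$ is empty, take $q=0$. This covers $r=0$.

Otherwise, restrict to $V_I$ a functional that is positive on $K(\rho)$. The restriction is nonzero. Normalize it, take a limit point as $\rho\uparrow\rho_*$, and extend the limit to $V$. We obtain a fixed $u$, nonzero on $V_I$, with

$$\langle u,c_j\rangle\ge\rho_*h_{D_j}(u)\ge0\qquad(j\in I).$$

In particular, $f_j(u)\ge\delta\langle u,c_j\rangle$. Let $I'=\{j\in I:\langle u,c_j\rangle=0\}$. For $j\in I'$ we have $h_{D_j}(u)=0$, so $u$ vanishes on the symmetric set $D_j$. Hence $u$ vanishes on $V_{I'}$, and $\dim V_{I'}\le r-1$.

Take $q'$ for $I'$ by induction, and put $q=q'+C\delta^{-r}u$. For $j\in I'$, superadditivity gives $f_j(q)\ge1$. For $j\in I\setminus I'$, it gives

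$$f_j(q)\ge\delta^{-(r-1)}\big(C\langle u,c_j\rangle-O(1)\big)\ge1$$

when $C$ is large. This proves the claim. Apply it to the set of all pairs with $r=d$. The query $(L+\log N)q$ is then robust, which proves (ii).

**Step 4: Examples.** Ball errors give $\beta=1$, by (i). For $1<\beta\le d$, choose $p\ge1$ with $\beta=1+(d-1)/p$. Let $N=d$ and $\mathcal X_0=\{(e_1,\dots,e_d)\}$. Let $\mathcal E=\prod_iE_i$, where

$$h_{E_1}(q)=|q_1|,\qquad h_{E_i}(q)=(|q_{i-1}|^p+|q_i|^p)^{1/p}\quad(i\ge2).$$

Theorem 3.1 gives $R_{\rm crit}=\Theta(1/\gamma)$. By Lemma A.1, $1/\gamma$ is the least norm of a solution of

$$q_i-\rho\,h_{E_i}(q)\ge1\qquad(i\in[d]).\tag{15}$$

The first constraint is infeasible for $\rho\ge1$. For $\rho=1-\delta<1$, put $q_1=2/\delta$ and $q_i=(2/\delta)^{1/p}q_{i-1}$. Then $h_{E_i}(q)\le(1+\delta/2)q_i$, so the left side of (15) is at least $\delta q_i/2\ge1$. Thus $\rho_*=1$ and $1/\gamma=O(\delta^{-\beta})$.

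Conversely, every solution of (15) is positive and has $q_1\ge1/\delta$. For $i\ge2$, it also satisfies

$$\rho^pq_{i-1}^p\le(1-\rho^p)q_i^p\le p\,\delta\,q_i^p.$$

Hence $q_d=\Omega(\delta^{-\beta})$.

For $p=1$, we may replace $\mathcal E$ by the segment

$$\{t\,(e_1,\ e_1+e_2,\ \dots,\ e_{d-1}+e_d):|t|\le1\}.$$

Both versions of (15) force $q>0$, and they agree for such $q$. This proves (iii).

Finally, let $N=1$, $\mathcal E=[-e_1,e_1]$ and $\mathcal X_0=\{(s,t):(s-1)^{2j}\le t\le1\}$ for an integer $j\ge1$. Then $\rho_*=1$ and $(0,\delta^{2j})\in K(\rho)$. Thus $R_{\rm crit}\ge L\delta^{-2j}$, as claimed in Remark 5.2. □

## E Proof of Theorem 6.1

Rescale so that $\sigma=1$. For unit $u$, we have $\langle u,y\rangle\le1+(|\langle u,y\rangle|-1)_+$. Condition (2) therefore implies

$$\Big\|\int f(y)\,y\,d\nu\Big\|\le\int f\,d\nu+\eta\qquad(0\le f\le1).\tag{16}$$

By Markov's inequality, it also implies that every vector $v$ independent of $b_i$ satisfies

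$$\Pr\big(|\langle v,b_i\rangle|>2\|v\|\big)\le\eta/N.\tag{17}$$

Jensen's inequality gives

$$\int\frac{d\nu}{\max(N,\|y\|^2)}\ge\int\frac{d\nu}{N+\|y\|^2}\ge\frac12.$$

Thus $Z_N(1/2)$ is nonempty. Its points have norm at most $2$ by (16), and it is contained in every $Z_k(1/T)$.

Let $P_k$ be the multiplicity hull of the single tuple $(b_1,\dots,b_N)$. The vertices of $\{\pi\in\Delta_N:\pi_i\le1/k\text{ for all }i\}$ are the uniform distributions on $k$-sets. So $P_k$ consists of the sums $\sum_i\pi_ib_i$ over this polytope. By permutation invariance, $\max_{a\in\mathcal A}k^{-1}\sum_{i\in S}\langle q,a_i\rangle=h_{A_k}(q)$ for every $k$-set $S$. Comparing support functions gives

$$K_k(\mathcal X)=A_k-P_k.\tag{18}$$

**Lemma E.1 (Sampling).** *Every fixed $z\in Z_k(T)$ satisfies $\mathbb E\operatorname{dist}(z,P_k)\le\eta^2$.*

*Proof.* Let $\varphi$ represent $z$ in (8). Put $S=\sum_i\varphi(b_i)$ and $Y=\sum_i\varphi(b_i)b_i$. Independence and the cap on $\varphi$ give

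$$\mathbb E(S-1)^2\le\int\varphi^2d\nu\le\frac1T,\qquad\mathbb E\|Y-z\|^2\le\int\varphi^2\|y\|^2d\nu\le\frac1T.$$

Also, $\|z\|\le2$ by (16).

If $S\ge1/2$, the weights $\varphi(b_i)/S$ are at most $1/k$, so $Y/S\in P_k$. On this event,

$$\operatorname{dist}(z,P_k)\le2\|Y-z\|+4|S-1|,$$

which contributes at most $6/\sqrt T$ to the expectation.

The event $S<1/2$ has probability at most $4/T$. On it, use the sample mean $\bar b\in P_k$. Condition (2) gives $\|\mathbb E\bar b\|\le2$ and $\mathbb E\|\bar b-\mathbb E\bar b\|^2\le1$, so $\mathbb E\|\bar b-z\|^2\le17$. By Cauchy–Schwarz, this event contributes at most $\sqrt{68/T}$. The total is at most $15/\sqrt T\le\eta^2$. □

**Lemma E.2 (Correcting a query).** *Fix a unit vector $u$, and put $h_k:=h_{Z_k(1/T)}(u)$. With probability at least $1-5\eta$, there is $u'$ with $\|u'-u\|\le12\eta$ such that, for every $k\in[N]$, the $k$-th largest of the numbers $\langle u',b_i\rangle$ is at most $h_k+32\eta$.*

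*Proof.* The numbers $h_k$ are nonincreasing and at least $-2$. They satisfy

$$\int_{\langle u,y\rangle>h_k}\frac{d\nu}{\max(k,\|y\|^2)}<\frac1T.\tag{19}$$

Otherwise, the cap in (8), restricted to this half-space and scaled down to integral one, would give a point $z\in Z_k(1/T)$ with $\langle u,z\rangle>h_k$.

Let $J=\{\min(2^j,N):0\le j\le\lceil\log_2N\rceil\}$, so that $|J|/T\le\eta^3$. At each scale $\kappa\in J$, we treat short and long keys separately.

*Short keys.* Let $n_\kappa$ count the keys with $\langle u,b_i\rangle>h_\kappa$ and $\|b_i\|^2\le\kappa$. By (19), $\mathbb En_\kappa\le\kappa/T$. Outside an event of probability $2|J|/T\le\eta$, we therefore have $n_\kappa<\kappa/2$ for all $\kappa\in J$.

*Long keys.* Define

$$D:=\bigcup_{\kappa\in J}\{y:\langle u,y\rangle>h_\kappa,\ \|y\|^2>\kappa\}.$$

Put $v_i:=b_i/\|b_i\|^2$ if $b_i\in D$, and $v_i:=0$ otherwise. Let $v:=\sum_iv_i$. By (19),

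$$\sum_i\mathbb E\|v_i\|^2=\int_D\|y\|^{-2}d\nu\le\eta^3.$$

Since $\|y\|>1$ on $D$, inequality (16) gives $\|\mathbb Ev\|\le2\eta$. By independence and Markov's inequality, outside an event of probability $2\eta$ we have $\|v-\mathbb Ev\|\le\eta$ and $\max_i\|v_i\|\le\eta$. Then $\|v\|\le3\eta$ and $\|v-v_i\|\le4\eta$ for all $i$.

The vector $v-v_i$ is independent of $b_i$. By (17), outside a further event of probability $2\eta$,

$$|\langle u,b_i\rangle|\le2\quad\text{and}\quad|\langle v-v_i,b_i\rangle|\le2\|v-v_i\|\qquad\text{for all }i.$$

*The corrected query.* Put $u':=u-4v$. Outside the exceptional events, $\|u'-u\|\le12\eta$ and

$$\langle u',b_i\rangle\le\langle u,b_i\rangle-4\cdot\mathbf 1\{b_i\in D\}+32\eta.$$

Fix $k$, and choose $\kappa\in J$ with $k\le\kappa<2k$. Suppose that $\langle u',b_i\rangle>h_k+32\eta$. Then $b_i\notin D$, because $h_k\ge-2$. Also, $\langle u,b_i\rangle>h_k\ge h_\kappa$. It follows that $\|b_i\|^2\le\kappa$, so this key is counted by $n_\kappa$. Since $n_\kappa<\kappa/2<k$, the lemma follows. □

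**Lower bound in (9).** If every $Z_k(T)$ is empty, there is nothing to prove. Otherwise, choose a maximizing $w$ for $\overline R(T,\eta,L)$, and points $z_k\in Z_k(T)$ attaining the distance in its denominator. These choices are deterministic. By Lemma E.1 and Markov's inequality, $\sum_kw_k\operatorname{dist}(z_k,P_k)\le\eta$ with probability at least $1-\eta$. On this event, (18) gives

$$\operatorname{dist}\Big(0,\sum_kw_kK_k\Big)\le\operatorname{dist}\Big(\sum_kw_kA_k,\sum_kw_kZ_k(T)\Big)+\eta.$$

The bound now follows from $R_{\rm crit}\ge\widehat R(L)$.

**Upper bound in (9).** Suppose that $R:=\overline R(1/T,-44\eta,L+\Lambda_N)$ is finite. Apply Lemma A.1 to the convex hull of the sets

$$\big(A_k-Z_k(1/T)+44\eta\mathbb B\big)\times\{\log k\}.$$

It gives a deterministic unit vector $u$ such that, with $\alpha_k:=\min_{y\in A_k}\langle u,y\rangle$,

$$R(\alpha_k-h_k-44\eta)\ge L+\Lambda_N+\log k\qquad(k\in[N]).$$

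Take $u'$ from Lemma E.2. For any $a\in\mathcal A$, the $k$-th smallest of the numbers $\langle u,a_i\rangle$ is at least the mean of the $k$ smallest, and hence at least $\alpha_k$. Since $\|a_i\|\le1$, the $k$-th smallest of the $\langle u',a_i\rangle$ is at least $\alpha_k-12\eta$. The rearrangement inequality gives

$$\sum_ie^{R\langle u',b_i\rangle}e^{-R\langle u',a_i\rangle}\le\sum_ke^{R(h_k-\alpha_k+44\eta)}\le e^{-L-\Lambda_N}\sum_k\frac1k=e^{-L}.$$

Thus $Ru'$ is robust and has norm at most $(1+12\eta)R$. The two failure probabilities sum to at most $6\eta$. □

## F Proofs of Corollaries 6.3 and 6.4

We use three known facts about a log-concave vector $b\in\mathbb R^d$ with mean zero and identity covariance.

1. For unit $u$, the density and the survival function of $\langle u,b\rangle$ are log-concave (Prékopa's theorem).
2. For unit $u$ and $t>1$, $\Pr(|\langle u,b\rangle|>t)\le e^{1-t}$ (Lovász & Vempala, 2007).
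3. There is an absolute constant $c_1\in(0,1)$ with $\Pr(\|b\|^2\le c_1d)\le e^{-c_1\sqrt d}$ (Paouris, 2012).

Take $\sigma=M+\log^2N$ and $\eta=1/(\sigma\log N)$. Then (2) holds for large $N$. Moreover, $\eta\sigma\to0$ and $T=N^{o(1)}$.

**Step 1: Dependence on the trimming level.** Fix a unit vector $u$, and define $Q$ by $\Pr(\langle u,b\rangle>Q(s))=e^{-s}$ for $s>0$. By Fact 1, $Q$ is the inverse of an increasing convex function, so it is increasing and concave. The support function of $W(e^{-s})$ is the mean of the upper tail:

$$h_{W(e^{-s})}(u)=\int_0^\infty Q(s+t)e^{-t}\,dt.$$

This is increasing and concave in $s$, and it vanishes at $s=0$. Therefore

$$W(e^{-s})\subset W(e^{-s'})\subset\frac{s'}s\,W(e^{-s})\qquad(0<s\le s').\tag{20}$$

**Step 2: Comparing $Z_k$ with $W_k$.** Let $\Omega=\{y:\|y\|^2>d\sigma^2\}$. If $d\ge\log^3N$, add the set $\{y:\|y\|^2\le c_1d\}$ to $\Omega$. Facts 2 and 3 give $\Pr(b\in\Omega)\le N^{-10}$ for large $N$. With $S=\sigma^2/c_1\ge\log^3N$,

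$$\max(k,d)/S\le\max(k,\|y\|^2/\sigma^2)\le\max(k,d)\qquad(y\notin\Omega).\tag{21}$$

Let $f\le N^2$ be a probability density with respect to the law of $b$. We have $\mathbb E[f\mathbf 1_\Omega]\le N^{-8}$. Isotropy and Cauchy–Schwarz give $\|\mathbb E[f\mathbf 1_\Omega b]\|\le N^{-3}$ and $\|\mathbb E[fb]\|\le N^2$. Setting $f$ to zero on $\Omega$ and renormalizing therefore increases $f$ by a factor of at most two, and moves its barycenter by $o(1)$.

Put $p_k=\max(k,d)/N$. Apply this truncation with the correspondence $f=N\varphi$, and use (21). This gives

$$Z_k(1/T)\subset W\big(p_k/(2TS)\big)+o(1)\mathbb B,\qquad W(2Tp_k)\subset Z_k(T)+o(1)\mathbb B,$$

the second inclusion whenever $2Tp_k\le1$.

Fix $0<\xi<\min(c,1/2)$, and put $k_0=\lfloor N^{1-\xi}\rfloor$. For $k\le k_0$ we have $p_k\le N^{-\xi}$, whereas $TS=N^{o(1)}$. By (20), uniformly in $k\le k_0$,

$$Z_k(1/T)\subset(1+o(1))W_k+o(1)\mathbb B,\qquad(1-o(1))W_k\subset Z_k(T)+o(1)\mathbb B.\tag{22}$$

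**Step 3: Proof of Corollary 6.3.** Let $D(w)\ge cM$ be the denominator in (10). For sets $A\subset M\mathbb B$ and $W$, and for $\lambda>0$, we have $\operatorname{dist}(A,\lambda W)=\lambda\operatorname{dist}(A/\lambda,W)$. This differs from $\lambda\operatorname{dist}(A,W)$ by at most $|\lambda-1|M$.

Let $w$ be supported on $[k_0]$. By (22), the denominator in the upper bound of (9) is at least $(1-o(1))D(w)$. The denominator in the lower bound is at most $(1+o(1))D(w)$.

For general $w$, move all mass above $k_0$ to $k_0$. The sets decrease in $k$, so no denominator increases. Each numerator retains at least a fraction $1-2\xi$ of its value.

Finally, $W_N=\{0\}$ gives $R^\circ\ge(\log N)/M$. Adding $\Lambda_N$ to $L$ changes (10) by at most $\Lambda_N/(cM)=o(R^\circ)$. Theorem 6.1 now gives, with probability tending to one,

$$1-2\xi-o(1)\le\frac{R_{\rm crit}}{R^\circ}\le\frac1{1-2\xi}+o(1).$$

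Since $\xi$ is arbitrary, the corollary follows. □

**Step 4: Proof of Corollary 6.4.** Let $a_0$ be the nominal sink key. Then

$$A_k=a_0+r\ell\big(1+\min(1,\lceil N^\omega\rceil/k)\big)\mathbb B,\qquad M=(g+2r)\ell.$$

By rotation invariance and Mills' ratio, $W(p)$ is a centered ball of radius $\sqrt{2\log(1/p)}+O(1)$, uniformly in $p$. Write $s_k=\log k/\log N$. The radius of $W_k$ is then $\ell\big(\sqrt{1-\max(s_k,\theta)}+o(1)\big)$, uniformly in $k$.

Suppose that $G>\sqrt{1-\theta}$, so that Corollary 6.3 applies. Its denominator is positive and linear in $w$. The maximum is therefore attained at a single $k$:

$$\frac{R^\circ}{\ell/2}=\max_k\frac{s_k+o(1)}{g-r-r\min(1,\lceil N^\omega\rceil/k)-\sqrt{1-\max(s_k,\theta)}+o(1)}.$$

The $s_k$ become dense in $[0,1]$. The inner minimum equals one for $s_k\le\omega$, and tends to zero uniformly for $s_k\ge\omega+\xi$, for any fixed $\xi>0$. Between these ranges, bound it by one; the resulting ratio approaches its value at $s=\omega$ as $\xi\to0$. This proves (11).

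For $\omega=1$, the ratio in (11) increases on $[0,\theta]$. Substituting $x=\sqrt{1-s}$, we must maximize $(1-x^2)/(G-x)$ over $0\le x\le\sqrt{1-\theta}$. Its derivative has the sign of $x^2-2Gx+1$. If $G\le(2-\theta)/(2\sqrt{1-\theta})$, this is nonnegative throughout, and the maximum is at the right endpoint. Otherwise the maximum is at $x=G-\sqrt{G^2-1}$, where the ratio equals $2x$. This proves (12).

Suppose instead that $G<\sqrt{1-\theta}$. The inclusions (22) did not use the separation hypothesis. For a small fixed $\xi>0$ and large $N$, they provide $z\in Z_1(T)$ with $\|a_0-z\|\le(2r-\xi)\ell$. Lemma E.1, rescaled, gives $\mathbb E\operatorname{dist}(z,P_1)\le\eta^2\sigma\to0$. Hence $A_1=a_0+2r\ell\mathbb B$ meets $P_1$ with probability tending to one. On that event, (18) gives $\gamma=0$ and $R_{\rm crit}=\infty$. □

## G Related Work

**Robust sinks and robust optimization.** The model, the critical query norm, and the combination of the Gibbs identity with minimax come from Anonymous (2026). The constraint $F(q)\le-L$ is a robust geometric-programming constraint. For such constraints, Hsiung et al. (2008) give tractable approximations under coupling, Chandrasekaran & Shah (2013) give exact reformulations for certain uncertainty sets, and Chassein & Goerigk (2014) prove hardness in general. The upper bound in Theorem 3.1(ii) is an instance of the support-constraint principle for convex programs (Calafiore & Campi, 2005).

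The threshold $\rho_*$ is a radius of robust feasibility (Goberna et al., 2020). Theorem 5.1 concerns the size of solutions as that radius is approached. Its induction is modeled on facial reduction (Borwein & Wolkowicz, 1981), and its chained constraints are in the spirit of Sturm (2000).

**Softmax at long context.** Hayase & Karakida (2026) determine the order of the critical inverse temperature of a fixed score row by counting competitors within each gap. Theorem 4.1 uses a related count, but also optimizes the query direction against a set of scenarios. The harmonic-sum comparison in its proof is a standard device; see, for example, Arıkan (1996). Bruno et al. (2026) derive limit laws for a fixed query with independent spherical keys. Barnfield et al. (2026) study capacity and tail-average criteria for linear associative memories. In Section 6 the query may depend on the sampled keys and must then withstand adversarial errors.

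**Reduced hulls and random polytopes.** For one scenario, $K_k$ is a reduced convex hull (Bennett & Bredensteiner, 2000). Alonso-Gutiérrez & Prochno (2016) estimate the mean widths of related random bodies. The role of $N/d$ in containment for random polytopes is established by, among others, Guédon et al. (2019) and Hayakawa et al. (2021). The latter show that $\lceil3d/\alpha\rceil$ samples suffice to enclose a point of halfspace depth $\alpha$ with probability at least one half. Such results concern feasibility, that is, the hull $K_1$, and we claim no novelty for the location of the Gaussian feasibility boundary. The contribution of Section 6 is the value of the critical norm, which depends on all multiplicities at once. Lemma E.1 is a version of Maurey's empirical method (Pisier, 1981). The idea behind Lemma E.2, that a few nearly orthogonal points can be fitted at little cost in norm, is familiar from benign overfitting (Bartlett et al., 2020).
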